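# Improved Worst-Case Bounds for Determining Causes of Events

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly one can decide whether one single-variable event is an actual cause of another, under the original definition of Halpern and Pearl. The model is recursive, with $N$ further variables, domains of size at most $c$, and polynomial-time equations. Hopkins's search takes time $O^*((c+2)^N)$. We give a deterministic, exponential-space algorithm that takes time $O^*((c+1)^N)$. If each variable has at most a constant number $k\ge2$ of parents, it takes time $O^*(\gamma^N)$, where
$$\gamma=\big((c+1)^k-c^k+1\big)^{1/k}=\Theta(c^{1-1/k}).$$
Both bounds are conditionally optimal, in the following sense. Lowering the base $c+1$ for some $c\ge3$ with unrestricted parent sets, or the exponent $1-1/k$ for some $k$ with growing domains, would give an exponential speedup for polynomial-size CNF satisfiability of unbounded width. For binary models with unrestricted parent sets, we lower the base from $3$ to $\sqrt6$.

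## Introduction

Under the definition in (Halpern & Pearl 2001), establishing an actual cause involves two searches. One must find a contingency under which the effect depends on the cause. One must then verify that the effect survives every way of returning other variables to their actual values. The problem is $\Sigma_2^P$-complete, and NP-complete for binary models (Eiter & Lukasiewicz 2002).

The closest earlier work is (Hopkins 2002). Its intervention-proving algorithm, IP, runs in time $O^*(\lambda|S|)$. Here $S$ is a set of candidate interventions, $\lambda$ is the exponential cost of verifying one candidate, and $O^*$ hides factors polynomial in the input size. Hopkins bounds $|S|$ by $O^*((c+1)^N)$ and leaves open how much smaller it is. Summing the verification cost over all candidates gives $O^*((c+2)^N)$. For binary models his bound is $O^*(3^N)$.

Later algorithms have addressed special network shapes (Eiter & Lukasiewicz 2006) or Halpern's modified definition, which has no second search (Ibrahim & Pretschner 2020; Woydt et al. 2026).

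Recent preprints also solve CNF satisfiability of any fixed width in subexponential time (OpenAI 2026; Anthropic 2026; see also arXiv:2612.34699). For constant $c$ and $k$, the standard encoding then gives $\lambda=2^{o(N)}$, and it solves the binary case outright in time $2^{o(N)}$. For $c\ge3$ it leaves the first search in place, giving $(c+1)^N2^{o(N)}$. The encoding does not apply to arbitrary equations with many parents. None of our proofs uses these preprints.

This paper improves both factors of Hopkins's bound. We remove $\lambda$ by sharing the verification work among candidates, and we determine the worst-case growth rate of $|S|$ almost exactly. The outcome is Theorem 7. We then show what further progress would imply, and give faster algorithms for two other forms of the problem.

## Formal Description of the Problem

A *recursive causal model* gives each endogenous variable an equation that determines it from its parents, and its network of parent-child edges is acyclic. We substitute the given exogenous values into the equations, so only endogenous variables remain. Domains are listed explicitly and have size at most $c\ge2$. Equations can be evaluated in polynomial time.

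The *actual values* form the unique solution of the equations. An *intervention* replaces some equations by constants, and we write it as a subscript.

Causes under the original definition are always single variables (Eiter & Lukasiewicz 2002; Hopkins 2002). As in Hopkins's paper, the effect is also a single variable.

**Definition 1** *Let $X\ne Y$ have actual values $x$ and $y$. Then $X=x$ is an* actual cause *of $Y=y$, written $x\propto y$, if there are a value $x'$ and a setting $\mathbf w$ of a set $\mathbf W\not\ni X$ such that:*

- *AC2(a): $Y_{x'\mathbf w}\ne y$.*
- *AC2(b): $Y_{x\mathbf w}=y$.*
- *AC2(c): $Y_{x\mathbf{wz}}=y$ for every set $\mathbf Z$ disjoint from $\mathbf W\cup\{X\}$, where $\mathbf z$ is the actual value of $\mathbf Z$.*

We rename values so that **every actual value is 0**. Variables with no path to $Y$ can be discarded, and the answer is negative if $X$ is among them. Let $V_1,\dots,V_N$ be the remaining variables other than $X$ and $Y$, in topological order. Only these matter for $\mathbf W$ and $\mathbf Z$. Indeed, putting $Y$ in $\mathbf W$ makes (a) and (b) contradictory, and putting it in $\mathbf Z$ makes (c) trivial.

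A *word* $w$ gives each $V_i$ a letter $w_i\in Dom(V_i)\cup\{*\}$. A value *fixes* the variable, and a star leaves its equation in force. Let $Y(x',w)$ be the value of $Y$ under $w$ when $X$ is set to $x'$. For a set $Z$ of starred variables, $w^Z$ is obtained by *resetting* $Z$, that is, by replacing its stars with 0.

Call $w$ *safe* if $Y(0,w^Z)=0$ for every such $Z$, including the empty set. Call $w$ a *witness* if it is safe and $Y(x',w)\ne0$ for some $x'$. Then $x\propto y$ holds exactly when a witness exists. There are at most $(c+2)^N$ pairs $(w,Z)$, since each variable is fixed, reset, or left alone.

## Algorithm-Independent Optimizations

Hopkins prunes interventions on variables that are cut off from $Y$. We turn this observation into a normal form that serves both searches.

**Definition 2** *A variable $V_i$ is* exposed *in $w$ if it is a parent of $Y$ or of an exposed starred variable. Otherwise it is* hidden. *The* reduction *$\overline w$ is obtained by giving every hidden variable the letter 0. We write $\mathcal R$ for the set of* reduced *words, those with $\overline w=w$.*

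**Example** In the Desert Traveler model used by Hopkins, the original equations are $D=X$, $C=P\wedge\neg X$ and $Y=C\vee D$. The variables $C$ and $D$ are always exposed, while $P$ is exposed only if $C$ is starred. There are 64 pairs $(w,Z)$, 27 words, and 15 reduced words.

**Lemma 3** *Let $E$ be the set of variables exposed in $w$, and let $v$ agree with $w$ on $E$. Then:*

*(a) $E$ is the set of variables exposed in $v$.*

*(b) $Y(x',v)=Y(x',w)$ for every $x'$.*

*(c) $v$ is safe iff $w$ is safe.*

**Proof** Part (a) follows from Definition 2 by induction from $V_N$ down to $V_1$.

For (b), every parent of $Y$ or of a starred member of $E$ lies in $E\cup\{X\}$. By induction in topological order, the members of $E$, and then $Y$, take the same values under both words.

For (c), suppose that $v$ is safe, and let $Z$ be a set of stars of $w$. Every variable exposed in $w^Z$ lies in $E$, and on $E$ the word $w^Z$ agrees with $v^{Z\cap E}$. Applying (b) to $w^Z$ gives $Y(0,w^Z)=Y(0,v^{Z\cap E})=0$. By (a), the converse is symmetric. ∎

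In particular, $\overline w$ is reduced, and it is a witness iff $w$ is.

## Tabulation Approach

Resetting a variable of a word produces another word. The second search therefore stays inside the space of the first, and its answers can be stored. Figure 1 gives the resulting algorithm, TAB. Its recurrence is a Boolean form of the subset zeta transform. The idea of evaluating such a transform on only part of its domain comes from (Björklund et al. 2008).

```
Algorithm TAB(model, cause X=0, effect Y=0):
1. List the reduced words by increasing number of stars.
2. For each word w in the list:
   a. Set Safe[w] to true iff Y(0,w) = 0 and, for each
      starred V, Safe[reduction of w with V reset] is true.
   b. If Safe[w], and Y(x',w) != 0 for some x', return true.
3. Return false.
```

Figure 1: Pseudocode for the TAB algorithm

**Theorem 4** *TAB returns true iff $x\propto y$. It uses time and space $O^*(|\mathcal R|)$.*

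**Proof** A word $w$ is safe iff $Y(0,w)=0$ and $w^{\{V\}}$ is safe for each starred $V$. By Lemma 3, we may replace $w^{\{V\}}$ by its reduction. That reduction has fewer stars than $w$, so its entry has already been computed. By induction, all entries are correct. A reduced witness exists whenever any witness does, so the answer is correct.

To list $\mathcal R$, choose letters from $V_N$ down to $V_1$. The letters already chosen determine whether the next variable is exposed. If it is, branch over all its letters, and otherwise write 0. Each branch ends in a different reduced word. With the table in a balanced search tree, each word requires polynomial work. ∎

## Size of the Search Space

Suppose now that every variable has at most $k\ge2$ parents, and put
$$\gamma=\big((c+1)^k-c^k+1\big)^{1/k}.$$
Our count follows the pattern that (Björklund et al. 2008) use for dominating sets: a product inequality, followed by concavity. We need a weighted product inequality, because a hidden variable loses choices without being forbidden.

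**Proposition 5** (Finner 1992) *Let $\phi_1,\dots,\phi_N$ be nonnegative functions of finitely many independent finite random variables. If each random variable is an argument of at most $k$ of the functions, then*
$$\mathbb E\prod_i\phi_i\le\prod_i\big(\mathbb E\,\phi_i^k\big)^{1/k}.$$

**Lemma 6** *If every variable has at most $k$ parents, then $|\mathcal R|\le(c+1)^k\gamma^N$.*

**Proof** Exposure depends only on the network and the positions of the stars, so we may enlarge every domain to size $c$. Let $h(w)$ be the number of variables hidden in $w$. By Lemma 3(a), a reduced word with $h$ hidden variables is the reduction of exactly $(c+1)^h$ words, all with the same hidden set. Hence, for a uniformly random word,
$$|\mathcal R|=(c+1)^N\,\mathbb E\big[(c+1)^{-h(w)}\big].$$

Let $d_i$ be the number of children of $V_i$ among $V_1,\dots,V_N$. Put $\phi_i(w)=1/(c+1)$ if none of these children is starred, and $\phi_i(w)=1$ otherwise. In the first case $V_i$ is hidden, unless it is one of the at most $k$ parents of $Y$. Therefore
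$$(c+1)^{-h(w)}\le(c+1)^k\prod_i\phi_i(w).$$

The letter $w_j$ is an argument of $\phi_i$ only if $V_i$ is a parent of $V_j$, so Proposition 5 applies. With $\rho=c/(c+1)$ and $\theta=1-(c+1)^{-k}$, we have $\mathbb E\,\phi_i^k=1-\theta\rho^{d_i}$.

The function $d\mapsto\log(1-\theta\rho^d)$ is increasing and concave for $d\ge0$, and $\sum_i d_i\le kN$. Jensen's inequality now gives
$$\mathbb E\prod_i\phi_i\le\prod_i(1-\theta\rho^{d_i})^{1/k}\le(1-\theta\rho^k)^{N/k}.$$
The lemma follows, since $(c+1)^k(1-\theta\rho^k)=(c+1)^k-c^k+\rho^k<\gamma^k$. ∎

We can now state the main result.

**Theorem 7** *For recursive models with polynomial-time equations and domains of size at most $c$, TAB decides $x\propto y$ in time and space $O^*((c+1)^N)$. If every variable has at most a constant number $k\ge2$ of parents, its time and space are $O^*(\gamma^N)$, where*
$$\gamma<c+1\qquad\text{and}\qquad\gamma\le k^{1/k}(c+1)^{1-1/k}.$$
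*In both statements, $c$ may grow with the input.*

**Proof** Combine Theorem 4 with $|\mathcal R|\le(c+1)^N$ and with Lemma 6. For constant $k$, the factor $(c+1)^k$ is polynomial in the input size. The first inequality holds because $c^k>1$. The second holds because
$$(c+1)^k-c^k=\sum_{j=0}^{k-1}(c+1)^jc^{k-1-j}\le k(c+1)^{k-1}-1.\qquad∎$$

The same count answers Hopkins's question about $|S|$. IP first deletes some variables that lie on no path from $X$ to $Y$. In the remaining model, $S$ consists of the interventions that

- give $Y\ne y$,
- meet every path from a root to $Y$, and
- fix no variable whose paths to $Y$ are all blocked by other fixed variables.

The consistent nodes generated by IP are distinct members of $S$, and all of $S$ is generated when the answer is negative (Hopkins 2002, Lemmas 7–9 and Theorem 11).

**Theorem 8** *Fix $c\ge3$ and $k\ge2$. On models with these bounds, $|S|=O(\gamma^N)$. For infinitely many $N$, there is such a model on which IP generates at least $(\gamma^k-1)^{(N-1)/k}$ nodes.*

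**Proof** At most $c$ members of $S$ fix $Y$. Write each other member as a word, treating $X$ as one more $V_i$. Its fixed variables are all exposed, so they are exactly the exposed, unstarred variables of its reduction. Reduction is therefore injective on these words. The proof of Lemma 6 uses only the network, and so gives $|S|\le c+(c+1)^k\gamma^{N+1}$.

For the lower bound, let $X$ be a binary root with actual value 0. All other variables have domain $\{0,\dots,c-1\}$. Let $A=X$, and add $m$ layers of $k$ variables, so that $N=km+1$. Each variable of the first layer is 1 if $A=2$ and 0 otherwise. Each later variable is the maximum of the preceding layer, and $Y$ is the maximum of the last layer.

Changing $X$ never changes the first layer, so the answer is negative. Now fix $A=2$ and, in each layer, fix any proper subset of the variables to any values. Each layer keeps an unfixed variable, whose value is positive. Every such intervention thus lies in $S$, and there are $((c+1)^k-c^k)^m$ of them. ∎

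It follows that, for constant $c$ and $k$, IP combined with the recent satisfiability algorithms would take time $\gamma^N2^{o(N)}$. In that regime our exponential gain comes from Lemma 6. Tabulation removes the remaining overhead and also covers arbitrary equations.

## Limits on Further Improvement

The strong exponential time hypothesis concerns formulas of fixed width, and the preprints cited above refute it. We therefore reduce from formulas of unbounded width.

**Definition 9** *CNF satisfiability has an* exponential speedup *if there is an $\eta>0$ with the following property. For every $d$, satisfiability of formulas with $n$ variables and at most $n^d$ clauses, of any width, can be decided in time $O(2^{(1-\eta)n})$.*

We know of no such speedup. Both reductions below use resets as a universal quantifier, as in (Eiter & Lukasiewicz 2002). Both also encode Boolean variables in groups, a standard device used, for example, in (Lokshtanov, Marx & Saurabh 2011).

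To reach the base $c+1$, a reduction must store information in the stars as well as in the values. The difficulty is that an equation sees the value of a parent but cannot see whether that parent was fixed. The next lemma recovers this information.

Let $c\ge3$ and $B=(c+1)r$. A word of length $B$ over $\{0,\dots,c-1,*\}$ is *balanced* if each letter occurs $r$ times. A *probe* is a string $z\in\{1,2\}^B$, and $w\langle z\rangle$ is obtained by replacing each star $w_i$ with $z_i$. For a string $a$ of values, a word $v$ *fits* $(z,a)$ if every position satisfies
$$v_i=a_i,\qquad\text{or}\qquad v_i=*\ \text{ and }\ a_i\in\{0,z_i\}.$$

**Lemma 10** *Let $w$ have length $B$ and exactly $r$ zeros. There is a probe $z$ such that no balanced word other than $w$ fits $(z,w\langle z\rangle)$.*

**Proof** Let $n_j$ count the letter $j$ in $w$. Suppose that a balanced $v$ fits for the all-1 probe. Then $w_i=j\ge2$ forces $v_i=j$, and $w_i\in\{1,*\}$ forces $v_i\in\{1,*\}$. Hence $n_j\le r$ for $j\ge2$, and $n_1+n_*\le2r$. Since $n_0=r$ and the counts sum to $B$, all these bounds are equalities. If some balanced word also fits for the all-2 probe, the symmetric argument gives $n_1=r$, so $w$ is balanced. Thus a constant probe works for every unbalanced $w$.

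For balanced $w$, take $z_i=2$ where $w_i=1$, and $z_i=1$ elsewhere. Let $v$ be a balanced word that fits. Where $w_i$ is a nonzero value, it differs from $z_i$, so $v_i=w_i$. These positions use up all the nonzero values of $v$. Where $w_i=*$, we have $v_i\in\{1,*\}$, and hence $v_i=*$. Only zeros remain, so $v=w$. ∎

**Theorem 11** *Fix $c\ge3$ and $0<\epsilon<1$. Suppose that $x\propto y$ can be decided in time $O^*((c+1)^{(1-\epsilon)N})$ for models with domains of size at most $c$, unrestricted parent sets, and equations given as tables. Then CNF satisfiability has an exponential speedup.*

**Proof** Put $\delta=\epsilon/4$, and take a formula with $n$ variables and $m\le n^d$ clauses. We may assume that no clause mentions a variable twice.

*Reducing the width.* We use the branching of (Schuler 2005). Let $K=\lceil\log_2(m+1)/\delta\rceil$. Take the first clause with more than $K$ literals. Either keep only its first $K$ literals, or make those literals false and simplify. Repeat until the width is at most $K$.

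The formula is satisfiable iff some leaf of this branching is. A leaf is determined by the list of clauses at which the second option was taken, and this list has length at most $n/K$. So there are at most $(m+1)^{n/K}\le2^{\delta n}$ leaves. Consider a leaf with at least one clause, and repeat clauses until there are $2^t$ of them, with $t=O(\log n)$.

*The encoding.* Let $\ell$ be the base-2 logarithm of the number of balanced words, rounded down. By Stirling's formula, we can choose the constant $r$ so that
$$(B+1)\log_2(c+1)\le(1+\delta)\ell.$$
Divide the Boolean variables into $g=\lceil n/\ell\rceil$ groups of size at most $\ell$. For each group, fix a map from the balanced words onto its truth assignments.

*The model.* It has the following variables.

1. Binary roots $X$ and $T$, with actual value 0.
2. A set of $t+KB$ *selectors*, each with domain $\{0,1,2\}$ and equation $T(1+X)$. A selector is read as the bit 1 if its value is 1, and as the bit 0 otherwise. The first $t$ bits name a clause. The others specify $K$ probes, which are assigned in order to the groups that the named clause meets. All other groups receive the all-1 probe.
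3. For each group, a *block* of $B$ variables with domain $\{0,\dots,c-1\}$. The $i$th has equation $Tz_i$, where $z$ is the group's probe.
4. Binary variables $G_1,\dots,G_g$, with $G_0$ denoting $T$. We set $G_j=1$ iff $G_{j-1}=1$ and block $j$ *passes*. Let $a$ be the values of the block and $z$ its probe. If $X=1$, the block passes iff $a$ has exactly $r$ zeros. If $X=0$, it passes iff no balanced word fitting $(z,a)$ encodes an assignment of group $j$ that makes a literal of the named clause true.
5. A binary variable $Y$. If $X=1$, then $Y=1$ iff $T=G_g=1$ and all selectors equal 2. If $X=0$, then $Y=1$ iff $G_g=1$ or some selector equals 2.

All actual values are 0. Every variable has $O(\log n)$ parents, so the tables can be built in polynomial time.

*A satisfying assignment gives a witness.* Fix $T=1$, write balanced words encoding the assignment on the blocks, and star everything else. Under $X=1$, all selectors equal 2 and each block shows exactly $r$ zeros, so $Y=1$.

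Under $X=0$ and any resets, no selector equals 2. Some group $j$ satisfies the named clause, and the word written on its block fits the block's probe and values. Hence $G_j=\dots=G_g=0$ and $Y=0$.

*A witness gives a satisfying assignment.* For a witness we must have $x'=1$. Since $Y=1$ under $X=1$, the root $T$ is fixed at 1, and any fixed selector is fixed at 2. Such a selector would give $Y=1$ under $X=0$, so all selectors are starred.

Let $j_0\ge0$ be the last index for which $G_{j_0}$ is fixed. Under $X=1$ we have $G_g=1$, so $G_{j_0}$ is fixed at 1 and all later blocks pass. Starred block variables take nonzero values, so the word on each later block has exactly $r$ zeros. Decode those later words that are balanced, and assign all other groups arbitrarily.

Suppose that this assignment falsifies a clause. Under $X=0$, resets of the selectors can produce any string of bits. Use them to name this clause, and to give each later block that the clause meets its probe from Lemma 10. Reset nothing else. Every later block passes: either the clause does not meet its group, or no balanced word except possibly its own fits. Thus $G_g=1$ and $Y=1$, contradicting safety.

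*Running time.* We have
$$N\le1+t+KB+g(B+1)\le\frac{(1+\delta)n}{\log_2(c+1)}+O(\log n).$$
All leaves can therefore be decided in time
$$O^*\big(2^{\delta n+(1-\epsilon)(1+\delta)n}\big)\le O^*\big(2^{(1-\epsilon/2)n}\big).$$
So $\eta=\epsilon/3$ works for every $d$. ∎

The second reduction keeps the number of parents constant and lets the domains grow.

**Theorem 12** *Fix $k\ge2$ and $0<\epsilon<1$. Suppose that $x\propto y$ can be decided in time $O^*(2^{O(N)}c^{(1-\epsilon)(1-1/k)N})$ for models with at most $k$ parents per variable and equations given as tables, where $c$ is part of the input. Then CNF satisfiability has an exponential speedup.*

**Proof** Repeat clauses until their number is $m=2^t\ge n$, with $t=O(\log n)$. Number them $m,\dots,2m-1$, and put $c=4m$.

We build a chain $C_0,C_1,\dots$ whose values are $0$, two symbols $\top$ and $\bot$, and positive integer *labels*. For $j\le t$, the labels of $C_j$ are $2^j,\dots,2^{j+1}-1$. Later chain variables have the same domain as $C_t$.

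Let $X$ and $T$ be binary roots with actual value 0. If $T=0$, then $C_0=0$. If $T=1$, then $C_0=1$ for $X=0$ and $C_0=\top$ for $X=1$.

For $1\le j\le t$, a variable $R_j\in\{0,1,2\}$ equals 0 if $C_{j-1}=0$, equals 2 if $C_{j-1}=\top$, and equals 1 otherwise. The value of $C_j$ is given by this table.

| $C_{j-1}$ | $R_j\in\{0,1\}$ | $R_j=2$ |
|---|---|---|
| $0$ | $0$ | $0$ |
| $\bot$ | $\bot$ | $\bot$ |
| $\top$ | $0$ | $\top$ |
| label $s$ | $2s+R_j$ | $\bot$ |

Extend the chain by $L=\lceil n/((k-1)\log_2c)\rceil$ more variables. The parents of each are its predecessor and $k-1$ new roots. These roots have domain size $c$ and actual value 0. Each encodes up to $\log_2c$ Boolean variables, and each Boolean variable is encoded once.

A new chain variable is 0 if its predecessor is the label of a clause that has a literal made true by these $k-1$ roots. Otherwise it copies its predecessor. Finally, $Y$ is 1 if $C_{t+L}\ne0$, and 0 otherwise. All actual values are 0.

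Given a satisfying assignment, fix the new roots accordingly, fix $T=1$, and star the rest. Under $X=1$, the whole chain equals $\top$, so $Y=1$. Under $X=0$ and any resets, neither $\top$ nor $\bot$ occurs. So $C_t$ is 0 or a clause label, and in both cases $C_{t+L}=0$. This word is a witness.

Conversely, take a witness. No $C_j$ is fixed, since each lies on every path from $X$ to $Y$. Under $X=1$, the chain takes only the values 0 and $\top$, and 0 persists once it occurs. So the whole chain equals $\top$. Hence $T$ is fixed at 1, and any fixed $R_j$ is fixed at 2.

Under $X=0$, the first fixed $R_j$ would produce $\bot$, and thus $Y=1$. All $R_j$ are therefore starred, and resetting subsets of them produces every clause label at $C_t$. By safety, the values of the new roots satisfy every clause.

Here $N\le kL+2t+2=o(n)$, and $(1-1/k)N\log_2c\le n+O(\log^2n)$. The assumed algorithm thus decides the formula in time $2^{(1-\epsilon)n+o(n)}$. ∎

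## Restricted Forms

Theorem 11 needs three values and the original definition. We now show that the base $c+1$ can be beaten if either condition is dropped. Parent sets are unrestricted in this section.

A *state* $a$ assigns a value to each of $V_1,\dots,V_N$. Write $F_i(x',a)$ and $F_Y(x',a)$ for the equations of $V_i$ and $Y$, evaluated at $X=x'$ and $a$. Note that $F_i(x',a)$ depends only on $x'$ and $a_1,\dots,a_{i-1}$.

The next lemma changes one coordinate at a time, as in Yates's algorithm (see Björklund et al. 2008). The saving comes from bounding the intermediate lists in two ways.

**Lemma 13** *Let $A$ be a set of states with a polynomial-time membership test, and let $q,s>c$. Suppose that:*

1. *Each state $a$ has a polynomial-time computable code $\hat a$ of length $N$, over an alphabet of $s$ letters.*
2. *Whether $a$ and a state $b$* match at $i$ *can be decided in polynomial time from $i$, $\hat a_i$ and $b_1,\dots,b_i$.*
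3. *Given the first $i-1$ values of $a$ and $b$, at most $q$ pairs $(a_i,b_i)$ allow a match at $i$.*

*Put $\alpha=\ln(q/c)$, $\beta=\ln(s/c)$ and $\mu=c\,e^{\alpha\beta/(\alpha+\beta)}$. Then the states $b$ that match some $a\in A$ at all positions can be listed in time $O^*(\mu^N)$.*

**Proof** Let $\mathcal L_i$ be the set of strings $(b_1,\dots,b_i,\hat a_{i+1},\dots,\hat a_N)$ for which $a\in A$ and the first $i$ positions match. We obtain $\mathcal L_0$ in time $O^*(c^N)$. To obtain $\mathcal L_i$ from $\mathcal L_{i-1}$, replace the $i$th letter of each string by every matching value, and remove duplicates. This is correct by condition 2, and $\mathcal L_N$ is the required list.

Counting matching pairs gives $|\mathcal L_i|\le q^ic^{N-i}$. Counting strings gives $|\mathcal L_i|\le c^is^{N-i}$. Finally,
$$\min\{\alpha i,\ \beta(N-i)\}\le\frac{\beta\cdot\alpha i+\alpha\cdot\beta(N-i)}{\alpha+\beta}=\frac{\alpha\beta N}{\alpha+\beta},$$
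so $|\mathcal L_i|\le\mu^N$ for every $i$. ∎

For binary models we use a form of the characterization in (Eiter & Lukasiewicz 2002). We include a proof for completeness.

**Lemma 14** *In a binary model, $x\propto y$ iff there are states $a,b$ with $F_Y(0,a)=0$ and $F_Y(1,b)=1$ such that, whenever $a_i\ne b_i$,*
$$a_i=F_i(0,a)=0\qquad\text{and}\qquad b_i=F_i(1,b)=1.$$

**Proof** Given such states, star the positions where they differ, and fix the others at their common value. This word yields $b$ under $X=1$. It yields $a$ under $X=0$ with any resets. Hence it is a witness.

Conversely, take a witness with the fewest stars. Let $a$ and $b$ be its states under $X=0$ and $X=1$. These agree on fixed variables. If a starred $V_i$ had $b_i=0$, resetting it would give a witness with fewer stars. So $b_i=1$ at all stars.

Suppose that some starred $V_i$ has $a_i=1$, and take the first one. Under $X=0$, all earlier starred variables already equal 0, so $V_i=1$ under all resets that omit $V_i$. Fixing $V_i=1$ therefore preserves both safety and the state $b$, contradicting minimality. So $a_i=0$ at all stars. Since starred variables obey their equations, $a$ and $b$ are as required. ∎

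**Theorem 15** *For binary recursive models with polynomial-time equations, $x\propto y$ can be decided in time and space $O^*(6^{N/2})$.*

**Proof** Let $A=\{a:F_Y(0,a)=0\}$. Put $\hat a_i=*$ if $a_i=F_i(0,a)=0$, and $\hat a_i=a_i$ otherwise. Declare a match at $i$ if $\hat a_i=b_i$, or if $\hat a_i=*$ and $b_i\in\{0,F_i(1,b)\}$.

This is exactly the condition on position $i$ in Lemma 14. The pair $(a_i,b_i)=(1,0)$ never matches, so Lemma 13 applies with $q=s=3$ and $\mu=\sqrt6$. Accept iff some listed $b$ has $F_Y(1,b)=1$. ∎

The *updated* definition (Halpern & Pearl 2005) requires AC2(b) and AC2(c) to hold also when only an arbitrary subset of $\mathbf W$ is set as in $\mathbf w$. For single-variable causes it is again $\Sigma_2^P$-complete (Aleksandrowicz et al. 2014). It nevertheless admits a smaller base.

**Theorem 16** *Let $\mu_c$ be the value of $\mu$ in Lemma 13 for $q=2c-1$ and $s=c+1$. Then $\mu_c<c+1$. For recursive models with polynomial-time equations and domains of size at most $c$, causation between single-variable events under the updated definition can be decided in time and space $O^*(\mu_c^N)$.*

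**Proof** The inequality follows from $\alpha\beta/(\alpha+\beta)<\beta$.

Associate with each word the state $b$ obtained by resetting all its stars. The updated requirement says that fixing any set of variables as in $b$ gives $Y=0$ under $X=0$. It thus depends only on $b$. It fails iff some state $a$ has $F_Y(0,a)\ne0$ and, for every $i$,
$$a_i=b_i\quad\text{or}\quad a_i=F_i(0,a).$$
Code $a_i$ by a star if $a_i=F_i(0,a)$, and by itself otherwise. Lemma 13 lists all failing $b$, with $q=2c-1$ and $s=c+1$.

Next fix $x'$. Some word associated with $b$ satisfies AC2(a) iff some state $a$ has $F_Y(x',a)\ne0$ and, for every $i$,
$$a_i=b_i\quad\text{or}\quad\big(b_i=0\ \text{ and }\ a_i=F_i(x',a)\big).$$
Code $a_i$ by its value, with a mark if $a_i=F_i(x',a)\ne0$. Lemma 13 lists these $b$ with $q=c+1$ and $s=2c-1$, which give the same $\mu$.

Accept iff, for some $x'$, a state in the second list is absent from the first. ∎

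## Conclusions

We have lowered the worst-case bound for deciding actual cause under the original definition, with and without a bound on the number of parents. Table 1 compares the bases of the exponential terms. These are proved upper bounds, rounded upward; we have not run experiments.

| $c$ | Hopkins | This paper, unrestricted parents | Hopkins's bound with recent SAT algorithms, constant $k$ | TAB, $k=3$ | TAB, $k=2$ |
|---|---|---|---|---|---|
| 2 | 3 | 2.45 | $1+o(1)$ | no gain | no gain |
| 3 | 5 | 4 | $4+o(1)$ | 3.37 | 2.83 |
| 4 | 6 | 5 | $5+o(1)$ | 3.96 | 3.17 |
| 10 | 12 | 11 | $11+o(1)$ | 6.93 | 4.70 |

Table 1: Base of the worst-case running time

Three questions remain. Our algorithms use exponential space, whereas IP uses polynomial space, and we do not know whether this cost is necessary. We do not know whether $\sqrt6$ is the best base for binary models with arbitrary equations. Finally, our conditional lower bounds let either $k$ or $c$ grow, so they leave open a subexponential algorithm when $c\ge3$ and $k$ are both constant.

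## References

Aleksandrowicz, G.; Chockler, H.; Halpern, J. Y.; and Ivrii, A. 2014. The computational complexity of structure-based causality. In *Proceedings of AAAI*. arXiv:1412.3076.

Anthropic. 2026. Preprint on solving 3-SAT in time $2^{o(n)}$, October 2026, as cited in arXiv:2612.34699.

arXiv:2612.34699. 2026. A refutation of #ETH via ring CSPs, and its algorithmic consequences.

Björklund, A.; Husfeldt, T.; Kaski, P.; and Koivisto, M. 2008. Trimmed Moebius inversion and graphs of bounded degree. In *Proceedings of STACS*. arXiv:0802.2834.

Eiter, T., and Lukasiewicz, T. 2002. Complexity results for structure-based causality. *Artificial Intelligence* 142:53–89.

Eiter, T., and Lukasiewicz, T. 2006. Causes and explanations in the structural-model approach: Tractable cases. *Artificial Intelligence* 170:542–580.

Finner, H. 1992. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20:1893–1901.

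Halpern, J. Y., and Pearl, J. 2001. Causes and explanations: A structural-model approach. Part I: Causes. In *Proceedings of UAI*.

Halpern, J. Y., and Pearl, J. 2005. Causes and explanations: A structural-model approach. Part I: Causes. *British Journal for the Philosophy of Science* 56:843–887.

Hopkins, M. 2002. Strategies for determining causes of events. In *Proceedings of AAAI*, 546–552.

Ibrahim, A., and Pretschner, A. 2020. From checking to inference: Actual causality computations as optimization problems. arXiv:2006.03363.

Lokshtanov, D.; Marx, D.; and Saurabh, S. 2011. Known algorithms on graphs of bounded treewidth are probably optimal. In *Proceedings of SODA*.

OpenAI. 2026. The exponential time hypothesis is false. Preprint, github.com/openai/math.

Schuler, R. 2005. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *Journal of Algorithms* 54:40–44.

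Woydt, T.; Zečević, M.; Kersting, K.; and Willig, M. 2026. Tracing actual causes with counterfactual witness maps. arXiv:2611.17937.
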